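# On the Price of Self-Consistency and Invariance in Estimating a Mean Response and its Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract**

The best estimator of a derivative at one point need not be the derivative of the best estimator of the function. We ask how much accuracy is lost by requiring all the estimates to come from one function. On an interval, and for derivatives up to a fixed order $J$, the loss is at most a constant factor. For every statistical experiment and every class of mean responses that is relatively compact in $C^J$, one polynomial estimator attains the pointwise minimax risks of all these derivatives at all points, up to a factor depending only on $J$ and an arbitrarily small additive term. For classes bounded in every $C^j$, one sequence of estimators serves all orders, at the cost of a factor that diverges as slowly as we please. This divergence cannot be removed in general: in equispaced Gaussian regression there is a convex class of entire functions over which no estimator attains the optimal rate, uniformly in location, for every derivative. With two or more covariates, no universal constant exists even for the gradient. The estimators depend on the class and the experiment. The main tool is a projection bound for subspaces defined by block-bidiagonal equations.

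Key words: Compound estimator, derivative estimation, invariance, minimax risk, projection constant, self-consistency.

## 1 Introduction

Our motivating example is the regression model

$$Y_i=\mu(x_i)+\epsilon_i \quad\text{for } i\in\{1,\dots,n\},\tag{1}$$

in which the mean response $\mu$ belongs to a known class $\mathcal F$ of functions on $[-1,1]$. More generally, we allow any experiment $\{P_\theta:\theta\in\Theta\}$ in which each $\theta$ determines a function $\mu=\mu_\theta\in\mathcal F$. The data may be dependent, indirect or censored, and $\theta$ may contain nuisance parameters. For a random variable $Z$, possibly depending on $\theta$, put

$$\rho(Z):=\sup_{\theta\in\Theta}\,(\mathbb E_\theta Z^2)^{1/2},\qquad R_j(x):=\inf_T\rho\big(T-\mu^{(j)}(x)\big).\tag{2}$$

The infimum is over all estimators $T$ and is taken separately for each $j$ and $x$.

Charnigo and Srinivasan, in the report [2] and in their 2011 paper, argued that estimates of different derivatives should agree with one another. Otherwise, for example, an estimated peak need not occur where the estimated slope vanishes. The report asks for two properties, which we use in the following form.

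**Property P1: Self-Consistency.** The estimators of $\mu,\mu^{(1)},\dots,\mu^{(J)}$ are the successive derivatives of one random function $\widehat\mu$.

**Property P2: Invariance.** The function $\widehat\mu$ is the same for every $J$.

For analytic $\mu$, the report constructs an estimator with both properties whose $j$th derivative converges at the rate $\exp\{-(2j+1)(\log n)^\xi\}$, where $\xi<1$. It asks whether this can be improved. It also observes that no benchmark is available, because the optimal rates of Stone (1980) were derived without either constraint. The particular rate can be improved: over standard analytic classes, polynomial estimators come within logarithmic factors of $n^{-1/2}$ (see Ibragimov, 2001). The underlying question is whether Properties P1 and P2 change the optimal rates.

We answer this question for the risks (2).

1. *On an interval, self-consistency costs at most a constant.* If $\mathcal F$ is relatively compact in $C^J$, then one estimator has risk at most $C_JR_j(x)+\delta$ for all $j\le J$ and all $x$. Here $\delta>0$ is arbitrary, and $C_J$ depends only on $J$.
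2. *Invariance costs less than any divergent factor, but can cost more than any constant.* The upper bound holds for every class that is bounded in each $C^j$. The lower bound holds for a particular convex analytic class in model (1), when the constants must be uniform in $x$.
3. *The first statement fails with two covariates.* In general experiments it fails for $J=1$. In Gaussian regression over a convex class, the loss for $J=2$ can be at least $n^{1/4}/4$.

Earlier positive results concern particular classes and sampling schemes. Over a Hilbert ball, one penalized least squares fit gives the minimax linear estimator of every bounded linear functional (Speckman, 1979). Efromovich (1998) obtained simultaneous sharp estimation of a function and its derivatives under integrated squared loss. Liu and Li (2023) and Hou and Li (2026) studied derivatives of kernel ridge estimators over Sobolev and Hölder classes. Bickel and Ritov (2003) showed that a rate-optimal estimator can be plugged efficiently into some families of functionals, but not into very large ones.

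There is also a general device, which is to choose the function closest to the preliminary estimates in a weighted maximum norm (see Juditsky and Nemirovski, 2020). Its risk bound involves the largest of the preliminary errors. That bound loses a factor that grows with the number of functionals, even under Gaussian noise. We avoid this loss by combining the preliminary estimates linearly, with weights whose suitably scaled absolute sums are bounded. To our knowledge, no constant-factor result valid for all classes and experiments was previously available.

Section 2 establishes the projection bound and applies it to self-consistency. Section 3 treats invariance, and Section 4 treats several covariates. Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Self-Consistent Estimation on an Interval

The values and derivatives of a spline at consecutive knots are tied together by a few linear equations. We first study such systems in the abstract.

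### 2.1 Projecting onto a chain

Let $E_1,\dots,E_N$ be finite-dimensional real normed spaces, which we call cells. Give $E:=E_1\times\dots\times E_N$ the norm $\|y\|:=\max_t\|y_t\|$. A *chain of rank at most $k$* is a subspace

$$V=\{y\in E: A_ty_t=B_ty_{t+1}\ \text{ for } 1\le t<N\},\tag{3}$$

where $A_t:E_t\to F_t$ and $B_t:E_{t+1}\to F_t$ are linear and $\dim F_t\le k$.

**Theorem 2.1** *Every chain of rank at most $k$ is the range of a linear projection $P$ on $E$ with*

$$\|P\|\le\Lambda_k:=170^k\,(k!)^2 .$$

The bound does not involve $N$, the cells, their norms, or the maps $A_t$ and $B_t$. In particular, no stability or conditioning is assumed.

**Remark 1.** The proof divides the cells into blocks, ending a block as soon as its two ends can be controlled independently. Until that happens, some linear quantity is almost conserved. Eliminating this quantity lowers the rank within the block by one. Combining a stopping rule with an induction on complexity is a familiar strategy from the construction of linear extension operators by Fefferman (2005). The closest result we know is for graphs: Lee and Sidiropoulos (2013) embed graphs of bounded pathwidth into random trees with bounded distortion. The rank in (3) plays the role of pathwidth, as trellis complexity does for linear codes (Kashyap, 2008). None of these results is used in the proof.

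### 2.2 Reconciling preliminary estimators

By the Arzelà–Ascoli theorem, $\mathcal F$ is relatively compact in $C^J[-1,1]$ when it is bounded there and its $J$th derivatives are equicontinuous. This includes any subset of a Hölder ball of smoothness greater than $J$. Put $C_J:=2\Lambda_J$.

**Theorem 2.2** *Let $J\ge1$, let $\mathcal F$ be relatively compact in $C^J[-1,1]$, and let $r_0,\dots,r_J$ be positive continuous functions on $[-1,1]$. There are points $z_1,\dots,z_N$ and polynomials $w_{t,l}$ with the following property. In any experiment with mean responses in $\mathcal F$, suppose that the estimators $T_{t,l}$ satisfy*

$$\rho\big(T_{t,l}-\mu^{(l)}(z_t)\big)\le r_l(z_t)\quad\text{for } 1\le t\le N,\ 0\le l\le J.$$

*Then*

$$\widehat\mu(x):=\sum_{t=1}^N\sum_{l=0}^J T_{t,l}\,w_{t,l}(x)\tag{4}$$

*satisfies*

$$\rho\big(\widehat\mu^{(j)}(x)-\mu^{(j)}(x)\big)\le C_J\,r_j(x)\quad\text{for all } x\in[-1,1] \text{ and } 0\le j\le J.$$

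Like the compound estimator of Charnigo and Srinivasan (2011), estimator (4) combines local estimates of Taylor coefficients into a global function. Here the combining functions are chosen to suit the risk bounds $r_j$. Applying the theorem to nearly minimax preliminary estimators gives our main conclusion.

**Corollary 2.3** *Let $J\ge1$ and let $\mathcal F$ be relatively compact in $C^J[-1,1]$. In any experiment, and for any $\delta>0$, there is a polynomial estimator $\widehat\mu$ such that*

$$\rho\big(\widehat\mu^{(j)}(x)-\mu^{(j)}(x)\big)\le C_JR_j(x)+\delta\quad\text{for all } x\in[-1,1] \text{ and } 0\le j\le J.\tag{5}$$

*If $R_0,\dots,R_J$ are everywhere positive, the right side can be replaced by $2C_JR_j(x)$.*

**Remark 2.** The class need not be convex, and the preliminary estimators may be nonlinear and arbitrarily dependent. Taking $\mu$ to be a distribution function covers the joint estimation of that function, its density and derivatives of the density. The proofs also apply with any $L^p$ norm, $p\ge1$, in place of the $L^2$ norm in (2).

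**Remark 3.** Suppose that the errors in (1) are independent standard normal and that $\mathcal F$ is also convex. Donoho (1994) showed that affine estimators of a linear functional attain its minimax mean square error up to a factor of $5/4$. Since (4) is linear, a single smoother that is affine in the $Y_i$ then satisfies (5) with $C_J$ multiplied by $\sqrt{5/4}$.

**Remark 4.** In the proof of Theorem 2.2, the space $E$ carries a weighted maximum norm. The norm of a projection is therefore its largest weighted absolute row sum, and a projection of least norm can be found by linear programming. Theorem 2.1 bounds the value of that program.

## 3 Self-Consistent and Invariant Estimation

Now consider a sequence of experiments indexed by $n$, with a fixed class $\mathcal F$ of infinitely differentiable functions. Write $\rho_n$ and $R_{j,n}$ for the quantities in (2). Properties P1 and P2 together call for one sequence $\widehat\mu_n$ that serves every order.

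**Theorem 3.1** *Suppose that $\mathcal F$ is bounded in $C^j[-1,1]$ for each $j$. Let $a_n\to\infty$ and $\delta_n>0$ be arbitrary. There are polynomial estimators $\widehat\mu_n$ such that, for each $j\ge0$ and all sufficiently large $n$,*

$$\rho_n\big(\widehat\mu_n^{(j)}(x)-\mu^{(j)}(x)\big)\le a_nR_{j,n}(x)+\delta_n\quad\text{for all } x\in[-1,1].$$

*If all the $R_{j,n}(x)$ are positive, the term $\delta_n$ can be omitted.*

One might expect that $a_n$ could be replaced by constants $c_j$ that grow rapidly with $j$. The next theorem shows otherwise. Its class satisfies the analyticity condition (19) of [2].

**Theorem 3.2** *Consider model (1) with $x_i$ equispaced on $[-1,1]$ and independent standard normal errors. There is a convex, symmetric class $\mathcal F$ of entire functions, compact in every $C^J[-1,1]$, such that:*

*(i) $|\mu^{(j)}(x)|/j!\le2^{-j}$ and $R_{j,n}(x)>0$ for all $\mu\in\mathcal F$, $j\ge0$, $n\ge1$ and $x\in[-1,1]$;*

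*(ii) for every sequence of infinitely differentiable estimators $\widehat\mu_n$, there is a $j\ge0$ with*

$$\limsup_{n\to\infty}\ \sup_{x\in[-1,1]}\frac{\rho_n\big(\widehat\mu_n^{(j)}(x)-\mu^{(j)}(x)\big)}{R_{j,n}(x)}=\infty.\tag{6}$$

For this class, Corollary 2.3 keeps the ratio in (6) bounded for any finite set of orders. Theorem 3.1 makes it diverge arbitrarily slowly for all orders. No estimator, linear or not, keeps it bounded for all orders.

**Remark 5.** The proof uses derivatives of high order to force the estimator, locally, close to a finite-dimensional space of polynomials. That space can be chosen so that evaluation at suitable points approximates any prescribed finite list of linear functionals. We choose a list for which no single parameter estimate is nearly minimax.

## 4 Several Covariates

For functions on $[-1,1]^d$, define $R_\alpha(x)$ as in (2), with the partial derivative $\partial^\alpha\mu(x)$ as the target.

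**Theorem 4.1** *There is an absolute constant $C$ with the following property. For each $m\ge1$ there is an experiment, whose mean responses form a compact, convex, finite-dimensional class of smooth functions on $[-1,1]^2$, such that*

$$R_\alpha(x)\le C/\sqrt m\quad\text{for all } x \text{ and } |\alpha|=1,$$

*while every continuously differentiable estimator satisfies*

$$\sup_x\max_{|\alpha|=1}\rho\big(\partial^\alpha\widehat\mu(x)-\partial^\alpha\mu(x)\big)\ge1/10 .$$

Adding covariates on which $\mu$ does not depend gives the same conclusion for $d>2$. Hence, for each $J\ge1$, *a bound of the form (5), with one constant valid for all experiments and all relatively compact classes, exists if and only if $d=1$.*

The experiment in Theorem 4.1 is built for the purpose and is not of the form (1). With second derivatives, the failure occurs in Gaussian regression and is polynomially large.

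**Theorem 4.2** *For each $n$ there are design points $x_1,\dots,x_n\in[-1,1]^2$ and a compact, convex, symmetric class of polynomials with the following property in model (1) with independent standard normal errors. If a twice continuously differentiable estimator satisfies*

$$\rho\big(\partial^\alpha\widehat\mu(x)-\partial^\alpha\mu(x)\big)\le b\,R_\alpha(x)+1/72$$

*for all $x$ and $\alpha\in\{(0,0),(1,1)\}$, then $b\ge n^{1/4}/4$.*

**Remark 6.** For linear rules, an obstruction in the plane is suggested by the classical fact that $C^1$ of a square is not complemented in a space of continuous functions (Henkin, 1967; Kislyakov, 1975). Theorems 4.1 and 4.2 apply to all estimators.

## 5 Discussion

On an interval, the benchmark sought by Charnigo and Srinivasan is the unconstrained one. Under the compactness assumptions above, self-consistency for finitely many derivatives costs a constant factor. Invariance adds a loss that can be made to diverge arbitrarily slowly, but that cannot always be kept bounded.

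Three limitations should be noted. First, our estimators use known risk bounds, so they do not adapt to an unknown class. Second, the constant $C_J$ is very large, and we do not know its optimal growth. It cannot be bounded in $J$, since applying Corollary 2.3 with $J=n$ would then contradict Theorem 3.2. Third, the classes in our lower bounds are specially constructed. They delimit what holds in general, and do not indicate a loss over the usual Hölder or Sobolev balls. We also do not know whether the gradient alone can be costly in Gaussian regression over convex classes with two covariates.

## Appendix

**Proof of Theorem 2.1.** We use Auerbach's lemma: a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Lifting such a basis from a quotient space shows that

$$\text{a subspace of codimension at most } d \text{ is the range of a projection of norm at most } d+1.\tag{7}$$

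We argue by induction on $k$. If $k=0$, then $V=E$. Let $k\ge1$. The argument has four parts.

*Choice of blocks.* For $v\in V$, define the state $\sigma_tv:=A_tv_t=B_tv_{t+1}$ for $1\le t<N$, and put $\sigma_0=\sigma_N=0$. If two elements of $V$ have the same state at $t$, we may splice them: the vector that equals the first on cells $1,\dots,t$ and the second on the remaining cells belongs to $V$.

Call a pair $0\le s<t\le N$ *decoupled* if for every $v\in V$ there is a $v'\in V$ with

$$\sigma_sv'=\sigma_sv,\qquad\sigma_tv'=0,\qquad\|v'\|\le3\|v\|.$$

The pairs $(s,N)$ and $(0,t)$ are always decoupled. Put $t_0:=0$, and let $t_{i+1}$ be the least $t>t_i$ for which $(t_i,t)$ is decoupled. Stop at $t_m=N$.

Block $i$ consists of the cells $t_i+1,\dots,t_{i+1}$. Let $E^i$ be the set of vectors supported on block $i$, and put $V^i:=V\cap E^i$. If $v\in V$ has zero state at every $t_i$, then its restriction to block $i$ belongs to $V^i$ for each $i$.

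*Removal of the states between blocks.* Fix $0<i<m$, and give $\sigma_{t_i}(V)$ the quotient norm. Take an Auerbach basis $(e_l)$, which has at most $k$ elements, with coordinate functionals $e_l^*$. For each $l$, choose $v\in V$ with $\|v\|=1$ and $\sigma_{t_i}v=e_l$.

Decoupling of $(t_i,t_{i+1})$ gives an element of norm at most 3 with state $e_l$ at $t_i$ and state $0$ at $t_{i+1}$. Decoupling of $(t_{i-1},t_i)$, followed by subtraction from $v$, gives an element of norm at most 4 with state $0$ at $t_{i-1}$ and state $e_l$ at $t_i$. Splicing these with each other and with zero yields $g_{i,l}\in V$. This vector is supported on blocks $i-1$ and $i$ and has norm at most 4. Its state is $e_l$ at $t_i$ and zero at every other $t_{i'}$.

By the Hahn–Banach theorem, extend $e_l^*\circ\sigma_{t_i}$ to a functional $f_{i,l}$ of norm one on $E$. Define

$$My:=\sum_{i,l}f_{i,l}(y)\,g_{i,l}.$$

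At most $2k$ terms are nonzero on any cell. Therefore

$$M(E)\subset V,\qquad\|M\|\le8k,\qquad v-Mv\in\textstyle\bigoplus_iV^i\ \text{ for } v\in V.\tag{8}$$

*Reduction of the rank within a block.* We claim that there is a projection $P^i$ of $E^i$ onto $V^i$ with

$$\|P^i\|\le6(2k+1)\Lambda_{k-1}.\tag{9}$$

Write $s:=t_i$ and $u:=t_{i+1}$, and let

$$U:=\{y\in E^i:A_ty_t=B_ty_{t+1}\text{ for } s<t<u\}.$$

The space $V^i$ is obtained from $U$ by imposing $B_sy_{s+1}=0$ (if $s>0$) and $A_uy_u=0$ (if $u<N$). It thus has codimension at most $2k$ in $U$. If $u=s+1$, then $U=E^i$, and (9) follows from (7).

Suppose that $u>s+1$. Then $(s,u-1)$ is not decoupled. Hence some unit vector of $V$ has its state at $s$ outside the compact, convex, symmetric set

$$\{\sigma_sv:v\in V,\ \sigma_{u-1}v=0,\ \|v\|\le3\}.$$

By separation and normalization, there is a functional $\psi$ of norm one on $V$ that depends only on $\sigma_sv$ and satisfies $|\psi(v)|\le\|v\|/3$ whenever $\sigma_{u-1}v=0$. More generally,

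$$|\psi(v)|\le\|v\|/3\quad\text{if } \sigma_tv=0\text{ for some } s<t<u.\tag{10}$$

Indeed, setting the cells after $t$ to zero keeps $v$ in $V$, preserves $\sigma_sv$, makes the state at $u-1$ zero, and does not increase the norm.

Choose $p\in V$ with $\|p\|=\psi(p)=1$, and let $s<t<u$. By (10), $\sigma_tp\ne0$. Also by (10), there is a functional $b_t$ on $E$ of norm at most $1/3$ that equals $-\psi$ on $\ker\sigma_t$. On $V$, the functional $\psi+b_t$ factors through $\sigma_tv=A_tv_t$. There is therefore a functional $a_t$ on $E_t$ with

$$a_t(v_t)=\psi(v)+b_t(v)\quad\text{for } v\in V.\tag{11}$$

In particular, $a_t(p_t)\ge2/3$, so $q_t:=p_t/a_t(p_t)$ has norm at most $3/2$.

Define new cells $E_t':=\ker a_t$ for $s<t<u$ and $E'_u:=E_u$, with the inherited norms. Let $E'\subset E^i$ be their product, and put

$$V':=\{y\in E':A_ty_t-B_ty_{t+1}\in\mathbb R\,\sigma_tp\ \text{ for } s<t<u\}.$$

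These equations take values in the spaces $F_t/\mathbb R\sigma_tp$. Thus $V'$ is a chain of rank at most $k-1$, and there is a projection $P'$ of $E'$ onto $V'$ with $\|P'\|\le\Lambda_{k-1}$.

Define $D:E^i\to E'$ by

$$(Dy)_t:=y_t-a_t(y_t)q_t\quad(s<t<u),\qquad(Dy)_u:=y_u.$$

Adding a vector of the form $(c_tp_t)_t$ to $y$ changes $A_ty_t-B_ty_{t+1}$ by $(c_t-c_{t+1})\sigma_tp$. This shows that $D(U)\subset V'$. Conversely, given $y\in V'$, put $c_u:=0$ and choose $c_{u-1},\dots,c_{s+1}$ in turn so that $y+(c_tp_t)_t\in U$. The map $D$ sends this vector to $y$, so $D(U)=V'$. Consequently $D(V^i)$ has codimension at most $2k$ in $V'$. By (7), there is a projection $Q$ of $V'$ onto $D(V^i)$ with $\|Q\|\le2k+1$.

For $v\in V^i$ we have $\psi(v)=0$. Hence (11) gives $a_t(v_t)=b_t(v)$, and so $\|Dv-v\|\le\|v\|/2$. The restriction of $D$ to $V^i$ therefore has an inverse $L:D(V^i)\to V^i$ with $\|L\|\le2$.

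Finally, by (7), choose projections $\Pi_t$ of $E_t$ onto $E'_t$ of norm at most 2. Define $\bar D:E^i\to E'$ by

$$(\bar Dy)_t:=\Pi_t\big(y_t-b_t(y)q_t\big)\quad(s<t<u),\qquad(\bar Dy)_u:=y_u.$$

Then $\|\bar D\|\le3$, and $\bar D=D$ on $V^i$. The map $P^i:=LQP'\bar D$ takes $E^i$ into $V^i$, fixes $V^i$, and satisfies (9).

*Conclusion.* By (8), the operator $P:=M+(\bigoplus_iP^i)(I-M)$ takes $E$ into $V$ and fixes $V$. Its norm is at most

$$8k+6(2k+1)(8k+1)\Lambda_{k-1}\le170k^2\Lambda_{k-1}=\Lambda_k.\qquad\blacksquare$$

**Proof of Theorem 2.2.** Let $-1=z_1<\dots<z_N=1$ be equispaced with spacing $h$. Let $\mathcal S$ be the space of $C^J$ functions whose $J$th derivative is affine between consecutive grid points. Take $E_t:=\mathbb R^{J+1}$ with the norm $\max_l|y_{t,l}|/r_l(z_t)$, and put $\iota s:=(s^{(l)}(z_t))_{t,l}$.

The map $\iota$ is a bijection from $\mathcal S$ onto the set $V$ of solutions of

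$$y_{t+1,j}=\sum_{l=j}^J\frac{h^{l-j}}{(l-j)!}\,y_{t,l}+\frac{h^{J-j}}{(J-j+1)!}\,(y_{t+1,J}-y_{t,J}),\qquad0\le j<J,\quad 1\le t<N.$$

This is a chain of rank at most $J$. For the projection $P$ of Theorem 2.1, the norm bound reads

$$\sum_{u,l}|P_{(t,j),(u,l)}|\,r_l(z_u)\le\Lambda_J\,r_j(z_t)\quad\text{for all } t,j.\tag{12}$$

Put $\widehat s:=\iota^{-1}PT$, where $T:=(T_{t,l})$.

Let $\omega$ be the common modulus of continuity of the $J$th derivatives in $\mathcal F$. For $\mu\in\mathcal F$, let $s_\mu\in\mathcal S$ have the same derivatives of order less than $J$ as $\mu$ at $-1$, and let $s_\mu^{(J)}$ interpolate $\mu^{(J)}$ on the grid. Repeated integration gives

$$|s_\mu^{(j)}(x)-\mu^{(j)}(x)|\le\frac{2^{J-j}}{(J-j)!}\,\omega(h)\le2\omega(h).\tag{13}$$

Below, $o(1)$ refers to $h\to0$, and the bounds depend only on $J$, $\omega$ and the $r_l$. The $r_l$ are bounded, bounded away from zero, and uniformly continuous.

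Since $\iota(\widehat s-s_\mu)=P(T-\iota s_\mu)$, the triangle inequality for $\rho$, together with (12) and (13), gives

$$\rho\big((\widehat s-s_\mu)^{(j)}(z_t)\big)\le\{\Lambda_J+o(1)\}\,r_j(z_t).$$

For $s\in\mathcal S$ and $x\in[z_t,z_{t+1}]$, the value $s^{(J)}(x)$ is a convex combination of $s^{(J)}(z_t)$ and $s^{(J)}(z_{t+1})$. For $j<J$, the difference $s^{(j)}(x)-s^{(j)}(z_t)$ is a linear combination of the coordinates of $\iota s$ in cells $t$ and $t+1$, with coefficients $O(h)$. Applying these facts to $\widehat s-s_\mu$ and using (13), we obtain

$$\rho\big(\widehat s^{(j)}(x)-\mu^{(j)}(x)\big)\le\{\Lambda_J+o(1)\}\,r_j(x)$$

uniformly in $x$ and $j\le J$. Fix $h$ so that the factor in braces is at most $3\Lambda_J/2$.

We can write $\widehat s=\sum T_{t,l}s_{t,l}$ with nonrandom $s_{t,l}\in\mathcal S$. Moreover, $\rho(T_{t,l})\le r_l(z_t)+\sup_{\mathcal F}|\mu^{(l)}(z_t)|<\infty$. Replace each $s_{t,l}$ by a polynomial $w_{t,l}$ that is sufficiently close to it in $C^J$. This increases each risk by at most $\frac12\min_{j,x}r_j(x)$, which proves the theorem. ■

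**Proof of Corollary 2.3.** The zero estimator shows that $R_j$ is finite. It is also continuous, because

$$|R_j(x)-R_j(y)|\le\sup_{\mathcal F}|\mu^{(j)}(x)-\mu^{(j)}(y)|.$$

Apply Theorem 2.2 with $r_j:=R_j+\delta/C_J$, or with $r_j:=2R_j$ in the positive case. The required preliminary estimators exist by the definition of $R_j$. ■

**Proof of Theorem 3.1.** Boundedness in $C^{J+1}$ implies relative compactness in $C^J$. Let $J_n$ be the largest $J\ge1$ with $2C_J\le a_n$, or let $J_n:=1$ if there is none. Then $J_n\to\infty$. Apply Corollary 2.3 to the $n$th experiment with $J=J_n$ and $\delta=\delta_n$. ■

The lower bounds require two lemmas. The first combines the pairing argument of Assouad with the Chapman–Robbins inequality, and is close in spirit to the negative result of Bickel and Ritov (2003). We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell^1$ norms, and $e_1,\dots,e_N$ for the standard basis of $\mathbb R^N$. Two sign vectors are *neighbors* if they differ in exactly one coordinate.

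**Lemma A.1** *Let $\tau:=N^{-1/4}/2$. Suppose that $Y$ is normal with mean $A\theta$ and identity covariance, where $\theta\in\{-\tau,\tau\}^N$ and each column of $A$ has squared length at most $5/4$. Suppose that statistics $S_s$, $s\in\{-1,1\}^N$, satisfy*

$$\rho\big(S_s-\langle s,\theta\rangle\big)\le b\sqrt N,\qquad\rho\big(S_s-S_{s'}-\langle s-s',\theta\rangle\big)\le2b\tau$$

*for all $s$ and all neighbors $s'$ of $s$. Then $b\ge N^{1/4}/3$.*

**Proof.** The chi-square divergence between the laws at neighboring parameters is at most $e^{5\tau^2}-1\le10\tau^2$, since $\tau\le1/2$.

Let $s[l]$ be $s$ with its first $l$ signs reversed, and put $D_{s,l}:=S_{s[l-1]}-S_{s[l]}$. Then

$$\sum_{l=1}^N\mathbb E_{\tau s}D_{s,l}=\mathbb E_{\tau s}(S_s-S_{-s})\ge2N\tau-2b\sqrt N.\tag{14}$$

If $s'$ differs from $s$ only in coordinate $l$, then $D_{s',l}=-D_{s,l}$. The standard deviation of $D_{s,l}$ is at most $2b\tau$ under every parameter. By the Cauchy–Schwarz inequality,

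$$\mathbb E_{\tau s}D_{s,l}+\mathbb E_{\tau s'}D_{s',l}=\mathbb E_{\tau s}D_{s,l}-\mathbb E_{\tau s'}D_{s,l}\le2\sqrt{10}\,b\tau^2.$$

Averaging (14) over $s$ gives $2N\tau-2b\sqrt N\le\sqrt{10}\,bN\tau^2$. Hence $N^{3/4}\le(2+\sqrt{10}/4)\,b\sqrt N\le3b\sqrt N$. ■

**Lemma A.2** *Let $v_1,\dots,v_K\in\mathbb R^N$. There is a nonzero polynomial $q$, all of whose roots are real and lie in $(-1,1)$, such that the curve*

$$\gamma(y):=\int_{-1}^yq(t)\,(1,t,\dots,t^{N-1})\,dt,\qquad y\in[-1,1],$$

*passes within $\ell^1$ distance $1/4$ of every $v_k$.*

**Proof.** Let $\mathcal T$ be the Chebyshev polynomial of degree $KN+1$, with interior extrema $t_1<\dots<t_{KN}$. On $[-1,1]$ we have $|\mathcal T|\le1$, with equality only at the $t_l$ and at $\pm1$. The interior extrema are nondegenerate, and $\mathcal T'(\pm1)\neq0$. By Laplace's method, the measures $\sqrt r\,\mathcal T(t)^{2r}\,dt$ on $[-1,1]$ converge weakly, as $r\to\infty$, to a measure with a positive mass $\kappa_l$ at each $t_l$ and no other mass.

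Put $v_0:=0$. Since Vandermonde matrices are invertible, there are real numbers $w_l$ with

$$\sum_{l=(k-1)N+1}^{kN}w_l\,(1,t_l,\dots,t_l^{N-1})=v_k-v_{k-1}\quad\text{for } 1\le k\le K.$$

Consider the polynomial $p_\eta(t):=\eta^{-1}\prod_l(t-t_l+\eta c_l)$. As $\eta\to0$,

$$p_\eta(t_l)\to c_l\prod_{l'\ne l}(t_l-t_{l'}).$$

Choose each $c_l$ so that this limit equals $w_l/\kappa_l$, and put $q:=\sqrt r\,\mathcal T^{2r}p_\eta$. For small $\eta$, all roots of $q$ lie in $(-1,1)$.

Take $u_k\in(t_{kN},t_{kN+1})$ for $k<K$, and $u_K:=1$. Then $\lim_{\eta\to0}\lim_{r\to\infty}\gamma(u_k)=v_k$ for every $k$. It suffices to take $\eta$ small and then $r$ large. ■

**Proof of Theorem 3.2.** The proof has four parts: a building block, the class, bounds on the minimax risks, and the contradiction.

*A building block.* Fix $N$ and put $\tau:=N^{-1/4}/2$. Apply Lemma A.2 to the list consisting of $e_1,\dots,e_N$ and all sign vectors. Put $J:=\deg q+N+1$.

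There are a constant $c>0$ and a smooth curve $\Gamma:\mathbb R\to\mathbb R^N$, compactly supported in $(-3,3)$, such that

$$\Gamma=c\gamma\ \text{ on } [-1,1],\qquad\int\Gamma\Gamma^\top=I.$$

To obtain it, extend $\gamma$ smoothly with support in $(-2,2)$, and take $c$ so small that $c^2\int\gamma\gamma^\top\preceq I$. Then add to $c\gamma$ the curve $(I-c^2\int\gamma\gamma^\top)^{1/2}\Phi$, where the components of $\Phi$ are smooth, orthonormal, and supported in $(2,3)$.

Let $Z$ consist of the pair $(0,-1)$ and the pairs $(j,y)$ for which $j\ge1$ and $y$ is a root of $q$ of multiplicity at least $j$. Put $Z^*:=Z\cup(\{J\}\times[-1,1])$. Then

$$\Gamma^{(j)}(y)=0\quad\text{for } (j,y)\in Z^*.\tag{15}$$

A polynomial $f$ of degree less than $J$ satisfies $f^{(j)}(y)=0$ for all $(j,y)\in Z$ exactly when $f(-1)=0$ and $q$ divides $f'$. This happens exactly when $f=\langle\theta,\Gamma\rangle$ on $[-1,1]$ for some, necessarily unique, $\theta$. Fix a linear projection from the polynomials of degree less than $J$ onto this subspace.

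Given a random function $F\in C^J[-1,1]$, let $f$ be its Taylor polynomial of degree $J-1$ at $-1$. Write the projection of $f$ as $\langle\widehat\theta(F),\Gamma\rangle$. The difference $f-\langle\widehat\theta(F),\Gamma\rangle$ is a fixed linear function of the numbers $f^{(j)}(y)$, $(j,y)\in Z$. For $j<J$, the difference $F^{(j)}-f^{(j)}$ is an integral of $F^{(J)}$ against a bounded kernel. Minkowski's inequality therefore gives a constant $K_N$ such that

$$\sup_{y\in[-1,1]}\rho\big(F(y)-\langle\widehat\theta(F),\Gamma(y)\rangle\big)\le K_N\sup_{(j,y)\in Z^*}\rho\big(F^{(j)}(y)\big).\tag{16}$$

*The class.* Let $N_1,N_2,\dots$ be a sequence in which each positive integer occurs infinitely often. Let $\tau_m$, $J_m$ and $\Gamma_m$ be the objects constructed above for $N=N_m$, with the same choices whenever $N$ is repeated. The class $\mathcal F$ consists of the functions

$$\mu(x)=\tfrac12\theta^0e^{x-3}+\sum_{m\ge1}\lambda_m\langle\theta^m,G_m(x)\rangle,\qquad|\theta^0|\le1,\quad\theta^m\in[-\tau_m,\tau_m]^{N_m}.\tag{17}$$

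Here $\lambda_m:=\{2/(n_mh_m)\}^{1/2}$. The bandwidths $h_m$, the polynomial vectors $G_m$, and the sample sizes $n_m$ are chosen inductively as follows.

At stage $m$, the preceding terms of (17) span a finite-dimensional space of smooth functions. Let $\phi$ be the vector formed by an $L^2[-1,1]$-orthonormal basis of this space. For $h<1/3$, choose a polynomial vector $G$ whose derivatives of orders $0,\dots,J_m$ are within $h$ of those of $x\mapsto\Gamma_m(x/h)$ on $[-1,1]$.

The components of $h^{-1/2}\Gamma_m(\cdot/h)$ are orthonormal and have $L^1$ norms $O(h^{1/2})$. Hence the Gram matrix of $\Psi:=(\phi,h^{-1/2}G)$ tends to $I$ as $h\to0$. Fix $h=h_m\le1/(m+3)$ and $G=G_m$ so that this matrix is within $1/(8m)$ of $I$ in operator norm, and so that

$$h^{1/2}|\phi^{(j)}(x)|\le1/m\quad\text{for } j\le J_m,\ x\in[-1,1].\tag{18}$$

Then choose $n=n_m$, larger than all earlier sample sizes, so that the following hold.

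(a) The matrix $H:=(2/n)\sum_i\Psi(x_i)\Psi(x_i)^\top$ is within $1/(4m)$ of $I$.

(b) For all admissible $\theta^m$, the $m$th term of (17) has modulus at most $2^{-m-1}$ on the complex disc $|z|\le m+3$.

(c) For all admissible $\theta^m$ and each $1\le m'<m$, the derivatives of that term of orders $0,\dots,J_{m'}$ are bounded by $2^{-m}/n_{m'}$ on $[-1,1]$.

Condition (a) holds for large $n$ by convergence of Riemann sums. Conditions (b) and (c) hold for large $n$ because $\lambda_m\to0$ as $n\to\infty$.

By (b), every $\mu\in\mathcal F$ is entire and bounded by 1 on $|z|\le3$. Cauchy's estimate gives the derivative bound in (i). The class is convex and symmetric. It is compact in every $C^J$ because it is a continuous image of a product of cubes. Varying $\theta^0$ changes every $\mu^{(j)}(x)$, and the resulting Gaussian laws are mutually absolutely continuous. Hence $R_{j,n}(x)>0$, which completes (i).

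*Bounds on the minimax risks.* Fix $N$, and let $m\to\infty$ along the indices with $N_m=N$. Then $\tau$, $J$ and $\Gamma$ are fixed. We drop the index $m$ from $h,n,\lambda,G$ and $\theta^m$. All $o(1)$ terms below are uniform over $y\in[-1,1]$, $j\le J$ and $\mu\in\mathcal F$.

Each $\mu\in\mathcal F$ can be written as

$$\mu=(2/n)^{1/2}\big\langle(\beta,\theta),\Psi\big\rangle+\nu,$$

where $\beta$ represents the earlier terms of (17) and $\nu$ is the sum of the later terms. By (c), the derivatives of $\nu$ of orders $0,\dots,J$ are bounded by $1/n$.

Let $(\widetilde\beta,\widetilde\theta)$ be the least squares estimator that ignores $\nu$. Its covariance is $H^{-1}$, and by (a) its bias has length at most $2n^{-1/2}$. Thus, for every vector $a$,

$$\rho\big(\langle a,(\widetilde\beta-\beta,\widetilde\theta-\theta)\rangle\big)\le\{1+o(1)\}\,|a|.\tag{19}$$

For a function $f$, put $f_*(y):=f(hy)/\lambda$. Since $1/(n\lambda)\le n^{-1/2}$, we have

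$$\mu_*^{(j)}(y)=h^{j+1/2}\langle\beta,\phi^{(j)}(hy)\rangle+\langle\theta,\Gamma^{(j)}(y)\rangle+o(1).\tag{20}$$

By (18) and (19), substituting $\widetilde\beta$ for $\beta$ estimates the first term with risk $o(1)$. The second term can be estimated either by substituting $\widetilde\theta$ or by zero. With $W(v):=\min\{|v|,\tau|v|_1\}$, it follows that

$$h^jR_{j,n}(hy)/\lambda\le W\big(\Gamma^{(j)}(y)\big)+o(1).\tag{21}$$

*The contradiction.* Suppose that (ii) fails for some sequence $\widehat\mu_n$. Then there are positive constants $c_j$ such that, for each $j$, the ratio in (6) is at most $c_j$ for all $x$ and all large $n$.

Restrict $\rho$ to the subfamily of (17) in which $\theta=\theta^m\in\{-\tau,\tau\}^N$ and all other coefficients vanish. By (a), this subfamily is an experiment of the kind in Lemma A.1. Put $F:=(\widehat\mu_n)_*$. From (20) and (21),

$$\rho\big(F^{(j)}(y)-\langle\theta,\Gamma^{(j)}(y)\rangle\big)\le c_jW\big(\Gamma^{(j)}(y)\big)+o(1)\quad\text{for } j\le J.\tag{22}$$

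By (15) and (22), the right side of (16) is $o(1)$. Define the seminorm

$$\|v\|_m:=\rho\big(\langle v,\widehat\theta(F)-\theta\rangle\big),\qquad v\in\mathbb R^N,$$

which is finite by (22). Combining (16) with the case $j=0$ of (22), and dividing by $c$, gives

$$\|\gamma(y)\|_m\le c_0W(\gamma(y))+o(1).$$

Let $B:=\max_l\|e_l\|_m$, so that $\|v\|_m\le B|v|_1$. Since $\gamma$ passes within $1/4$ of each $e_l$, we have $B\le\frac54c_0\tau+\frac14B+o(1)$. Thus $B\le\frac53c_0\tau+o(1)$. Since $\gamma$ also passes within $1/4$ of each sign vector $s$,

$$\|s\|_m\le c_0\big(\sqrt N+\tfrac14\big)+\tfrac14B+o(1).$$

For large $m$ we conclude that $B\le2c_0\tau$ and $\|s\|_m\le2c_0\sqrt N$ for every $s$.

The statistics $S_s:=\langle s,\widehat\theta(F)\rangle$ therefore satisfy the hypotheses of Lemma A.1 with $b=2c_0$. Hence $c_0\ge N^{1/4}/6$. Since $N$ was arbitrary, this is a contradiction. ■

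**Proof of Theorem 4.1.** Consider the dyadic squares $Q\subset[0,1)^2$ with side $\ell_Q=2^{-k}$, $1\le k\le m$, and let $z_Q$ be the center of $Q$. Fix a smooth function $\chi$ that is supported in $[-1,1]^2$ and equals 1 near $[-\frac12,\frac12]^2$. For $\beta=(\beta_Q)_Q$ with $\beta_Q\in\mathbb R^2$, put

$$\mu_\beta(x):=\sum_Q\langle\beta_Q,x-z_Q\rangle\,\chi\big((x-z_Q)/\ell_Q\big).$$

Then $\nabla\mu_\beta(x)=\sum_QH_Q(x)\beta_Q$. The matrices $H_Q(x)$ have norms bounded by an absolute constant $C'$. They equal $I$ on $Q$, and they vanish outside the concentric square of twice the side. Let $d_Q(x)$ be the vector $(x-z_Q)/\ell_Q$ rotated through a right angle.

The parameter is $(\beta,s)$, where each $\beta_Q\in[-1,1]^2$ and $s\in[0,1)^2$. The mean response is $\mu_\beta$. To generate the data, draw $k$ uniformly from $\{1,\dots,m\}$, and let $Q$ be the square of side $2^{-k}$ containing $s$. We observe $Q$ and the array $X$ obtained from $\beta$ by adding $d_Q(s)$ to the single entry $\beta_Q$.

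Estimate $\nabla\mu_\beta(x)$ by $\nabla\mu_X(x)-H_Q(x)d_Q(x)$. The error is $H_Q(x)\{d_Q(s)-d_Q(x)\}$. Its mean square length is at most

$$\frac{C'^2}{m}\sum_{k=1}^m\big(2^k|x-s|\big)^2\,1_{\{2^k|x-s|\le3\}}\le\frac{12\,C'^2}{m}.$$

This proves the upper bound.

For the lower bound, give $\beta$ and $s$ independent uniform priors. Since $d_Q(s)\in[-\frac12,\frac12]^2$, the event $X_Q\in[-\frac12,\frac12]^2$ has probability $1/4$. On this event, the conditional law of $s$ given the data is uniform on $Q$.

For any estimator $\widehat\mu$, the function $f:=\widehat\mu-\mu_X$ depends only on the data, and

$$\nabla\widehat\mu(s)-\nabla\mu_\beta(s)=\nabla f(s)+d_Q(s).$$

The integral of $\langle\nabla f,d_Q\rangle$ around any circle in $Q$ centered at $z_Q$ is zero. Restricting to the disc inscribed in $Q$, we obtain

$$\ell_Q^{-2}\int_Q|\nabla f+d_Q|^2\ge\int_{|y|\le1/2}|y|^2\,dy=\frac{\pi}{32}.$$

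The prior average of $\mathbb E_{\beta,s}|\nabla\widehat\mu(s)-\nabla\mu_\beta(s)|^2$ is therefore at least $\pi/128$. For some $(\beta,s)$, one of the two partial derivatives at $x=s$ has mean square error at least $\pi/256>1/100$. ■

**Proof of Theorem 4.2.** Put $\tau:=n^{-1/4}/2$ and $\delta:=1/72$. Assign distinct points $u_v\in[-1,1]$ to the vectors $v\in\{0,e_1,\dots,e_n\}\cup\{-1,1\}^n$. By interpolation, choose a polynomial curve $\Gamma$ with $\Gamma(u_v)=v$. Take the class

$$\mu_\theta(y,z):=\langle\theta,\Gamma(y)-\Gamma(z)\rangle,\qquad\theta\in[-\tau,\tau]^n,$$

and the design points $x_i:=(u_{e_i},u_0)$. Then $Y_i=\theta_i+\epsilon_i$.

The estimator $\langle s,Y\rangle$ shows that $R_{(0,0)}(u_s,u_0)\le\sqrt n$. The zero estimator shows that $R_{(1,1)}\equiv0$, that $R_{(0,0)}(u,u)=0$ for all $u$, and that $R_{(0,0)}(u_s,u_{s'})\le2\tau$ for neighbors $s$ and $s'$.

Put $S_s:=\widehat\mu(u_s,u_0)$, so that $\rho(S_s-\langle s,\theta\rangle)\le b\sqrt n+\delta$. For neighbors $s$ and $s'$,

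$$S_s-S_{s'}=\widehat\mu(u_s,u_{s'})-\widehat\mu(u_{s'},u_{s'})+\int_{u_{s'}}^{u_s}\int_{u_{s'}}^{u_0}\partial^{(1,1)}\widehat\mu(y,z)\,dz\,dy.$$

The rectangle of integration has area at most 4. Minkowski's inequality gives

$$\rho\big(S_s-S_{s'}-\langle s-s',\theta\rangle\big)\le2b\tau+6\delta.$$

Lemma A.1 now applies with $b$ replaced by $b+3\delta/\tau=b+n^{1/4}/12$. Hence $b\ge n^{1/4}/3-n^{1/4}/12=n^{1/4}/4$. ■
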